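# A Combinatorial 1.26-Approximation for Weighted Completion Time on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial-time $1.26$-approximation algorithm for $R||\sum w_jC_j$ in its standard form, where each job has the same weight on every machine and there are no release dates. The best previous ratio was $1.3168+\varepsilon$, obtained by rounding the configuration LP with a computer-assisted analysis. The best previous combinatorial algorithm had ratio $1.809+\varepsilon$.

Our algorithm consists of a local search, a sequence of minimum-cost flow computations and a greedy step. It is analyzed by dual fitting on the semidefinite program that Kashaev used for selfish, local and online scheduling. As a consequence, the integrality gap of that relaxation for $R||\sum w_jC_j$ is at most $1.26$. Every inequality in the proof can be checked by hand.

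## 1 Introduction

In the problem $R||\sum w_jC_j$, each job $j$ has a weight $w_j$ and a processing time $p_{ij}$ on each machine $i$. The goal is to assign and order the jobs so that the weighted sum of their completion times is minimized. The problem is APX-hard [HSW98], and its approximability has been studied along two lines.

The first line solves a convex relaxation and rounds it. Independent rounding gives a ratio of $3/2$ [Sku01, SS99], which was first improved by Bansal, Srinivasan and Svensson [BSS16]. Increasingly strong forms of negative correlation then gave $1.488$ [IS20], $1.45$ [IL23], $1.4$ [Har24] and $1.36+\varepsilon$ [Li25]. The best ratio that we know of is $1.3168+\varepsilon$, due to Tong and Xu [TX26]. The last two results round the configuration LP and rely on computer-assisted proofs.

The second line grew out of algorithmic game theory and uses local search. Cole et al. [CCGMO11] obtained a ratio of $2+\varepsilon$ by simulating best responses in a scheduling game. Caragiannis, Gkatzelis and Vinci [CGV17] improved this to $(5+\sqrt5)/4+\varepsilon\approx1.809+\varepsilon$.

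Kashaev [Kas25] showed that this bound, along with several price of anarchy and online bounds, follows from fitting vectors in the dual of one semidefinite program. He records $1.809+\varepsilon$ as the best known combinatorial guarantee, and shows that the algorithm attaining it has local optima of ratio $1.791$. His relaxation is close to that of [BSS16]. This raises the question of whether vector fitting can lead to combinatorial algorithms that compete with the first line of work.

In this paper, we show that it leads to an algorithm that improves on both lines.

### Our contributions

Throughout, weights do not depend on the machine and all jobs are available at time zero. We write $C(x)$ for the cost of an assignment $x$. The dual program of [Kas25] is called (SDP-SR) and is recalled in Section 3.

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, for every instance of $R||\sum w_jC_j$, returns an assignment $x$ and a feasible (SDP-SR) solution of value at least $C(x)/1.26$. In particular, the algorithm is a $1.26$-approximation, and the integrality gap of the semidefinite relaxation is at most $1.26$.*

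The algorithm is combinatorial in the sense that it calls no general linear or semidefinite programming solver. We have not optimized the constants in its running time, and they are large.

The first ingredient is a local search that moves a fixed fraction of one job at a time. Its local optima are certified by a fitting in which the vectors of heavy jobs are truncated. The truncation threshold depends on the machine and on the Smith ratio.

The second ingredient, which is the main new idea, is a rounding by a cascade of flows. At scale $u$, we cut chunks of weight exactly $u$ from *every* job that is heavy enough, and round only those chunks. Since all chunks are equal, a single integral flow controls all the Smith prefixes of all machines. Since a job takes part at every scale below its weight, jobs of very different weights become negatively correlated as well. No stage increases the expected cost of independent rounding. The analysis of each prefix can therefore count the stages that help it and ignore the rest.

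### Further related work

Several of our tools come from earlier work.

- The description of the cost through the functions $w_j\mathbf 1\{t\le p_{ij}/w_j\}$ is from [CCGMO11].
- Truncated vectors appear in [Kas25, Appendix A], where they recover the Kawaguchi–Kyan bound [KK86] on special instances with identical machines.
- Li [Li25] exploited machine-independent weights by treating them as job sizes and grouping them into randomly shifted geometric classes. In his algorithm, each job belongs to one class.
- Tong and Xu [TX26] analyze that algorithm by fixing a Smith prefix, using a lower bound adapted to its scale, and averaging over the shift. Our analysis follows the same plan.
- Rounding through a flow along an ordering of each machine is in the spirit of Shmoys and Tardos [ST93]. Integral flows at geometrically increasing scales are a standard tool for single-source unsplittable flow [KS02, Sku02].
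- Our local search is a discrete relative of the Frank–Wolfe method [FW56], and our derandomization uses pessimistic estimators [Rag88].

For uniform Smith ratios, Kalaitzis, Svensson and Tarnawski [KST17] obtain $(1+\sqrt2)/2+\varepsilon\approx1.207+\varepsilon$. Theorem 1 roughly halves the distance from the best general bound to this one. The algorithms of [IS20, IL23, Har24], and the recent refinement [HLRV26], also allow machine-dependent weights. Our result, like those of [Li25, TX26], does not cover that variant.

## 2 Preliminaries

**Scheduling.** Let $J$ be the set of jobs, with $n=|J|$, and let $M$ be the set of machines. All data are rational. Jobs of weight zero can be scheduled last, so we assume $w_j>0$. Let $\mathcal S_j\neq\emptyset$ be the set of machines with $p_{ij}<\infty$, and let $\delta_{ij}=p_{ij}/w_j$ be the Smith ratio.

A *fractional assignment* is a vector $x\ge0$, supported on the pairs with $i\in\mathcal S_j$, such that $\sum_ix_{ij}=1$ for every $j$. It is an *assignment* if it is integral. We write $\eta(x)=\sum_{i,j}w_jp_{ij}x_{ij}$. Each machine optimally processes its jobs by increasing Smith ratio [Smi56], so an assignment has cost
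$$
C(x)=\eta(x)+\sum_{i\in M}\sum_{j<k}w_jw_k\min\{\delta_{ij},\delta_{ik}\}\,x_{ij}x_{ik}.\tag{1}
$$

**Levels.** A *level* is a pair $\ell=(i,t)$ with $i\in M$ and $t>0$. We write $j\in\ell$ if $i\in\mathcal S_j$ and $\delta_{ij}\ge t$. The jobs of a level form a prefix of the list of jobs of machine $i$, sorted by *decreasing* Smith ratio. In any formula concerning a level, $i$ denotes its machine.

We abbreviate $\sum_i\int_0^\infty\cdot\,dt$ by $\int\cdot\,d\ell$. All our integrands depend only on the machine and the job set of a level, and vanish when that set is empty. The integrals are thus sums with at most $n|M|$ terms.

For a fractional assignment, define
$$
L_\ell(x)=\sum_{j\in\ell}w_jx_{ij},\qquad Q_\ell(x)=\sum_{j\in\ell}w_j^2x_{ij}.
$$
Then $\eta(x)=\int Q_\ell(x)\,d\ell$. For integral $x$, expanding the square shows that (1) equals
$$
C(x)=\frac12\int\big(L_\ell(x)^2+Q_\ell(x)\big)\,d\ell.
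$$

**Independent rounding.** Suppose each job $j$ independently picks machine $i$ with probability $x_{ij}$. The expected cost is
$$
H(x)=\frac12\int\Big(L_\ell(x)^2+2Q_\ell(x)-\sum_{j\in\ell}(w_jx_{ij})^2\Big)\,d\ell.\tag{2}
$$
The function $H$ is affine in the variables of any one job. By moving the jobs one at a time entirely to their best machine, we can therefore find an assignment of cost at most $H(x)$. We call this *greedy rounding*.

**Outline of the paper.** Section 3 presents the truncated fitting and an overview of the argument. Section 4 analyzes the local search. Section 5 analyzes the rounding and proves Theorem 1.

## 3 The semidefinite programming relaxation

### 3.1 The dual program and a truncated fitting

The program (SDP-SR) of [Kas25] has real variables $y_j$ and vector variables $v_0$ and $v_{ij}$:
$$
\begin{aligned}
\max\quad&\sum_{j}y_j-\tfrac12\|v_0\|^2\\
&y_j\le w_jp_{ij}-\tfrac12\|v_{ij}\|^2+\langle v_0,v_{ij}\rangle&&\forall j\in J,\ i\in\mathcal S_j,\\
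&\langle v_{ij},v_{i'k}\rangle\le w_jw_k\min\{\delta_{ij},\delta_{ik}\}\,\mathbf 1\{i=i'\}&&\forall (i,j)\ne(i',k).
\end{aligned}
$$
It is the dual of the semidefinite relaxation in [Kas25, Section 3].

To see directly that it bounds the optimum from below, take an assignment $x$ and put $V=\sum_{i,j}x_{ij}v_{ij}$. Sum the first constraints over the pairs with $x_{ij}=1$, and use $\langle v_0,V\rangle\le\frac12\|v_0\|^2+\frac12\|V\|^2$. The second constraints and (1) then give $\sum_jy_j-\frac12\|v_0\|^2\le C(x)$.

For a threshold $a\ge0$, define the *price* of a weight $w$ by
$$
\pi_a(w)=w^2+2aw+(w-a)_+^2,
$$
where $(s)_+=\max\{s,0\}$.

**Lemma 2.** *Given thresholds $a_\ell\ge0$ that depend only on the machine and job set of $\ell$, and vanish on empty levels, put*
$$
y_j=\min_{i\in\mathcal S_j}\frac12\int_0^{\delta_{ij}}\pi_{a_{(i,t)}}(w_j)\,dt.
$$
*There is a feasible (SDP-SR) solution of value $\sum_jy_j-\frac12\int a_\ell^2\,d\ell$.*

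*Proof.* The vectors are step functions of the level, with inner product $\int f(\ell)g(\ell)\,d\ell$. They span a finite-dimensional Euclidean space. We fit them as follows:

- $v_0(\ell)=a_\ell$;
- $v_{ij}(\ell)=\min\{w_j,a_\ell\}$ if $\ell$ is a level of machine $i$ with $j\in\ell$, and $v_{ij}(\ell)=0$ otherwise.

The second set of constraints holds because $0\le v_{ij}(\ell)\le w_j$. For the first set, note that $w_jp_{ij}=\int_0^{\delta_{ij}}w_j^2\,dt$ and
$$
w^2-\tfrac12\min\{w,a\}^2+a\min\{w,a\}=\tfrac12\pi_a(w).
$$
The right-hand side of the constraint for $(i,j)$ is therefore exactly the $i$-th term in the minimum defining $y_j$. ∎

The same prices give a benchmark for fractional assignments:
$$
B_\ell(x,a)=\sum_{j\in\ell}x_{ij}\pi_a(w_j)-a^2,\qquad
B(x)=\frac12\int\max_{0\le a\le L_\ell(x)}B_\ell(x,a)\,d\ell.\tag{3}
$$
We will find a fractional $x$ for which $B(x)$ nearly equals the value of a dual solution. We will then round $x$ to an assignment of cost at most $1.2598\,B(x)$.

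### 3.2 High-level view of the approach

**What has to be controlled.** Fix a level, and consider a randomized rounding that preserves the marginals $x_{ij}$. Its expected contribution to $2C$ is $L_\ell^2+Q_\ell$ plus the variance of the weight that the level receives. Under independent rounding, this variance can be almost $Q_\ell$, which is the source of the factor $3/2$.

**Equal weights.** If every job had weight $u$, an integral flow could round the number of jobs in every level to a neighbouring integer. The variance of each level would be at most $u^2/4$, regardless of how many jobs it contains.

**Arbitrary weights.** We apply the same flow rounding to chunks of weight $u$ and leave the remainder of each job in place. This adds at most $u^2/4$ to the variance of each level. It also concentrates each participating job into pieces of weight about $u$. If such a job is later rounded independently, it contributes roughly $w_j(w_j-u)x_{ij}$ to the variance, instead of $w_j^2x_{ij}$.

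**Choosing the scales.** We repeat this at scales that grow by a factor of $7/4$. Each level counts the stages up to a cutoff proportional to $L_\ell(x)$, so the terms $u^2/4$ sum to a small multiple of $L_\ell(x)^2$. A job below the cutoff loses about three quarters of its variance, on average over a random shift of the scales. A job above the cutoff keeps more of its variance. The term $(w-a)_+^2$ in its price pays for the difference.

## 4 The local search

Fix $0<\varepsilon\le1/100$ and $K=\lceil3/\varepsilon^2\rceil$. We work with fractional assignments whose entries are multiples of $1/K$. A *move* transfers a fraction $1/K$ of one job from one machine to another.

The potential is a smoothed version of $B$. Define
$$
q_a(w)=\pi_a(w)+2\varepsilon aw,\qquad
\Psi_\ell(x,a)=\sum_{j\in\ell}x_{ij}q_a(w_j)-(1+\varepsilon)a^2,
$$
$$
\Psi_\ell(x)=\max_{a\ge0}\Psi_\ell(x,a),\qquad \Psi(x)=\frac12\int\Psi_\ell(x)\,d\ell.
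$$
We have $\Psi_\ell(x,a)=B_\ell(x,a)+\varepsilon(2aL_\ell(x)-a^2)$. The last term is nonnegative for $0\le a\le L_\ell(x)$, so $B(x)\le\Psi(x)$.

> **Local search.** Start with each job entirely on a machine minimizing $p_{ij}$. While some move decreases $\Psi(x)$ by more than $\varepsilon\Psi(x)/(nK)$, perform it.

The purpose of the smoothing is to make the best threshold stable.

**Lemma 3.** *The function $\Psi_\ell(x,\cdot)$ has a maximizer $a_\ell\in[0,L_\ell(x)]$, computable in polynomial time, such that*
$$
\Psi_\ell(x,a)\le\Psi_\ell(x)-\varepsilon(a-a_\ell)^2\qquad\text{for all }a\ge0.
$$

*Proof.* Write $L=L_\ell(x)$. If $L=0$, take $a_\ell=0$. Otherwise, the derivative of $\Psi_\ell(x,\cdot)$ is $2\phi(a)$, where
$$
\phi(a)=\varepsilon L+\sum_{j\in\ell}x_{ij}\min\{w_j,a\}-(1+\varepsilon)a.
$$
This function is concave and piecewise linear, with $\phi(0)=\varepsilon L>0$ and $\phi(L)\le0$. Let $a_\ell\in(0,L]$ be its zero.

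The line through $(0,\varepsilon L)$ and $(a_\ell,0)$ has slope at most $-\varepsilon$. By concavity, $\phi(a)\ge\varepsilon(a_\ell-a)$ for $a\le a_\ell$, and $\phi(a)\le-\varepsilon(a-a_\ell)$ for $a\ge a_\ell$. Integrating proves the lemma. ∎

**Theorem 4.** *The local search runs in time polynomial in the input size and $1/\varepsilon$. For its output $x$, one can compute a feasible (SDP-SR) solution whose value $D$ satisfies $B(x)\le(1+8\varepsilon)D$.*

*Proof.* Evaluating $\Psi_\ell(x,a)$ at $a=0$ and at $a=L_\ell$, and using $\pi_a(w)\le2w^2+2aw$ for the upper bound, we get
$$
\max\{2Q_\ell,\ L_\ell^2\}\le\Psi_\ell(x)\le2Q_\ell+(1+\varepsilon)L_\ell^2.\tag{4}
$$
By Cauchy–Schwarz, $L_\ell^2\le nQ_\ell$. Hence $\eta(x)\le\Psi(x)\le2n\,\eta(x)$. The initial assignment minimizes $\eta$, so there are $O(nK\varepsilon^{-1}\log(2n))$ moves.

Let $x$ be the output, and let $a_\ell$ be its thresholds from Lemma 3. Define
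$$
P_{ij}=\frac12\int_0^{\delta_{ij}}q_{a_{(i,t)}}(w_j)\,dt,\qquad A=\frac12\int a_\ell^2\,d\ell.
$$
Apply Lemma 2 to these thresholds. It gives values $y_j$ and a feasible solution of value $D=\sum_jy_j-A$.

We first bound the effect of a move. The derivative of $q_a(w)$ in $a$ is $2\min\{w,a\}+2\varepsilon w$, which lies in $[0,3w]$. Suppose $x_{ij}$ changes by $\pm1/K$, and let $\ell$ be a level of machine $i$ containing $j$. By Lemma 3, the change in $\Psi_\ell$ is at most
$$
\pm\frac{q_{a_\ell}(w_j)}K+\max_{s\ge0}\Big(\frac{3w_js}K-\varepsilon s^2\Big)
=\pm\frac{q_{a_\ell}(w_j)}K+\frac{9w_j^2}{4\varepsilon K^2}
\le\frac{\pm1+\varepsilon}K\,q_{a_\ell}(w_j).
$$
The last step uses $q_a(w)\ge w^2$ and the choice of $K$. Moving job $j$ from $i$ to $i'$ therefore changes $\Psi$ by at most $\big((1+\varepsilon)P_{i'j}-(1-\varepsilon)P_{ij}\big)/K$.

Since the search has stopped, whenever $x_{ij}>0$ we have
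$$
(1-\varepsilon)P_{ij}\le(1+\varepsilon)\min_{i'\in\mathcal S_j}P_{i'j}+\frac{\varepsilon\Psi(x)}n
\le(1+\varepsilon)^2y_j+\frac{\varepsilon\Psi(x)}n,
$$
where we used $q_a(w)\le(1+\varepsilon)\pi_a(w)$. Multiply by $x_{ij}$ and sum over all pairs. Since $\sum_{i,j}x_{ij}P_{ij}=\Psi(x)+(1+\varepsilon)A$ and $\sum_jy_j=D+A$, this yields
$$
(1-2\varepsilon)\Psi(x)\le(1+\varepsilon)^2D+(2\varepsilon+2\varepsilon^2)A.
$$
By (4) and $a_\ell\le L_\ell$, we have $A\le\Psi(x)$. Thus $(1-5\varepsilon)\Psi(x)\le(1+\varepsilon)^2D$. For $\varepsilon\le1/100$, it follows that $B(x)\le\Psi(x)\le(1+8\varepsilon)D$. ∎

## 5 Rounding by a cascade of flows

### 5.1 One stage

Let $x$ be a fractional assignment and let $u>0$. Define
$$
c_j=\lfloor w_j/u\rfloor,\qquad \alpha_j=c_ju/w_j,\qquad f_{ij}=c_jx_{ij}.
$$
Job $j$ has $c_j$ chunks, which make up a fraction $\alpha_j$ of its weight.

We view $f$ as a flow in the following network. Each job $j$ is a node with supply $c_j$, and it has an arc carrying $f_{ij}$ to a node $(i,j)$ for every $i\in\mathcal S_j$. The nodes of machine $i$ form a directed path, in order of decreasing Smith ratio, that ends at a common sink. For each nonempty level $\ell$, some arc of this path carries exactly $\sum_{j\in\ell}f_{ij}$.

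Call an integral flow with the same supplies *admissible* if, on every arc, it equals the floor or the ceiling of the fractional flow. Let $\varphi_{ij}$ be its value on the arc from $j$ to $(i,j)$. It defines
$$
x'_{ij}=x_{ij}+\frac u{w_j}(\varphi_{ij}-f_{ij})=(1-\alpha_j)x_{ij}+\frac u{w_j}\varphi_{ij}.\tag{5}
$$
This is again a fractional assignment, because $\alpha_j\le1$ and $\sum_i\varphi_{ij}=c_j$.

For $s\ge0$, let $\nu(s)=(s-\lfloor s\rfloor)(1-s+\lfloor s\rfloor)$. This is the least variance of an integer random variable with mean $s$, and it is attained by a variable supported on $\{\lfloor s\rfloor,\lceil s\rceil\}$. We have
$$
s(1-s)\le\nu(s)\le\tfrac14,\qquad \nu(s+s')\le\nu(s)+\nu(s').\tag{6}
$$
The last inequality follows by adding independent variables.

**Lemma 5.** *There is a distribution over admissible flows such that $\mathbb E\,x'=x$ and, writing $z_{ij}=w_jx_{ij}$ and $z'_{ij}=w_jx'_{ij}$,*
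$$
\mathbb E\,L_\ell(x')^2=L_\ell(x)^2+u^2\nu\Big(\sum_{j\in\ell}f_{ij}\Big),\qquad
\mathbb E\,(z'_{ij})^2=z_{ij}^2+u^2\nu(f_{ij})
$$
*for all levels and all pairs. In particular,*
$$
\mathbb E\,(z'_{ij})^2\ge(1-\alpha_j^2)z_{ij}^2+\alpha_ju\,z_{ij}.\tag{7}
$$

*Proof.* A flow polytope with integral supplies and bounds is integral. Hence the fractional flow is a convex combination of admissible flows. Under this distribution, an arc with fractional value $s$ has mean $s$ and variance $\nu(s)$. Both identities follow from (5). Inequality (7) follows from (6) and $f_{ij}=\alpha_jz_{ij}/u$. ∎

### 5.2 The cascade

Let $x^\circ$ be the fractional assignment to be rounded. Set
$$
\rho=\tfrac74,\qquad r=1.2598,\qquad \sigma=\frac{\min_jw_j}{2\cdot10^4}.
$$
Let $N$ be the least integer with $\rho^N\sigma\ge\sum_jw_j$. For a *shift* $\beta\in[1,\rho)$, the scales are
$$
u_k=\beta\rho^k\sigma,\qquad k=0,\dots,N.
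$$
For a weight $w$, put $\alpha_k(w)=\lfloor w/u_k\rfloor u_k/w$, and define its *gain* after stage $k$ by
$$
g_{-1}(w)=0,\qquad g_k(w)=\alpha_k(w)\,u_k+\big(1-\alpha_k(w)^2\big)g_{k-1}(w).\tag{8}
$$
This recursion mirrors (7). Gains are nonnegative, and they stop changing once $u_k>w$.

Each level has a *cutoff*
$$
U_\ell=1.21\,L_\ell(x^\circ)/r,
$$
which does not depend on $\beta$. Let $\kappa(\ell)$ be the last index $k$ with $u_k\le U_\ell$, or $-1$ if there is none. Since $U_\ell<\sum_jw_j\le u_N$, we have $\kappa(\ell)<N$.

**Lemma 6.** *For every rational shift $\beta$, one can compute, with $N+1$ minimum-cost flows followed by greedy rounding, an assignment of cost at most*
$$
\frac12\int\Big(L_\ell(x^\circ)^2+2Q_\ell(x^\circ)-\sum_{j\in\ell}w_jx^\circ_{ij}\,g_{\kappa(\ell)}(w_j)+\sum_{k:\,u_k\le U_\ell}\frac{u_k^2}4\Big)\,d\ell.\tag{9}
$$

*Proof.* We construct a pessimistic estimator for each level. Fix $\ell$ and write $\kappa=\kappa(\ell)$. For $j\in\ell$, set $b_j^k=1$ and $\gamma_j^k=0$ for $k\ge\kappa$. For $k=\kappa,\dots,0$, define
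$$
b_j^{k-1}=\big(1-\alpha_k(w_j)^2\big)b_j^k,\qquad
\gamma_j^{k-1}=\gamma_j^k+\alpha_k(w_j)\,u_k\,b_j^k.
$$
All these numbers are nonnegative. By (8), the quantity $\gamma_j^k+b_j^kg_k(w_j)$ is the same for all $-1\le k\le\kappa$. Hence $\gamma_j^{-1}=g_\kappa(w_j)$.

For $-1\le k\le N$ and $z_{ij}=w_jx_{ij}$, let
$$
\Phi_\ell^k(x)=L_\ell(x)^2+2Q_\ell(x)-\sum_{j\in\ell}\big(b_j^kz_{ij}^2+\gamma_j^kz_{ij}\big)+\sum_{k<k'\le\kappa}\frac{u_{k'}^2}4,
$$
and let $\Phi^k=\frac12\int\Phi_\ell^k\,d\ell$. Then $\Phi^{-1}(x^\circ)$ is at most (9), and $\Phi^N=H$ by (2).

Take any fractional assignment $x$, and obtain $x'$ from Lemma 5 at scale $u_k$. We claim that
$$
\mathbb E\,\Phi_\ell^k(x')\le\Phi_\ell^{k-1}(x)\qquad\text{for every level }\ell.\tag{10}
$$
Linear terms are preserved in expectation. There are two cases.

- If $k\le\kappa$, the expectation of $L_\ell^2$ grows by at most $u_k^2/4$. This is exactly the term that leaves the last sum. Moreover, (7) gives
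$$
\mathbb E\big[b_j^k(z'_{ij})^2+\gamma_j^kz'_{ij}\big]\ge b_j^{k-1}z_{ij}^2+\gamma_j^{k-1}z_{ij}.
$$
- If $k>\kappa$, both estimators equal $L_\ell^2+2Q_\ell-\sum_{j\in\ell}z_{ij}^2$. By Lemma 5 and (6), the expected change is
$$
u_k^2\Big(\nu\Big(\sum_{j\in\ell}f_{ij}\Big)-\sum_{j\in\ell}\nu(f_{ij})\Big)\le0.
$$

This proves (10). Therefore some admissible flow satisfies $\Phi^k(x')\le\Phi^{k-1}(x)$.

To find one, observe that $\Phi^k(x')$ is a constant plus a sum of functions, each depending on the flow on a single arc. An admissible flow takes one of at most two values on each arc. On admissible flows, $\Phi^k(x')$ thus agrees with an affine function, and a minimum-cost flow computation minimizes it.

Starting from $x^\circ$, we do this for $k=0,\dots,N$. The result is a fractional assignment $x$ with $H(x)=\Phi^N(x)\le\Phi^{-1}(x^\circ)$. Greedy rounding finishes the construction.

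The number $N$ is polynomial in the input size. By (5), each stage adds only polynomially many bits to the entries of $x$. ∎

### 5.3 The gain of a job

We now show that $g_k(w)$ is almost $u_k$, even when $u_k$ does not divide $w$. Concentration inherited from the earlier stages compensates for most of the remainder.

**Lemma 7.** *There is a fixed function $\bar d:[1,\infty)\to[0,1]$ of bounded variation such that*
$$
\int_1^\infty\frac{\bar d(s)}{s^2}\,ds<0.0082,
$$
*and such that $g_k(w)\ge u_k\big(1-\bar d(w/u_k)\big)$ for every job weight $w$, every shift and every $k$ with $u_k\le w$.*

*Proof.* Put $\xi=10^{-4}$, $s=w/u_k$, $\alpha=\lfloor s\rfloor/s$ and $d_k=1-g_k(w)/u_k$. Since $w/u_0\ge10^4$, we have $d_0\le\xi$. For $k\ge1$, recursion (8) becomes
$$
d_k=\tfrac17(1-\alpha)(3-4\alpha)+\tfrac47(1-\alpha^2)\,d_{k-1},\tag{11}
$$
where $d_{k-1}$ corresponds to the ratio $\rho s$.

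Let $e(s)=\frac17(1-\alpha)(3-4\alpha)_+$. This function is at most $1/14$, and it vanishes outside $(\frac43,2)\cup(\frac83,3)$. We apply (11) in four ranges.

- If $s\ge3$, then $\alpha\ge3/4$. Induction on $k$ gives $d_k\le\xi$.
- If $2\le s<3$, then $\rho s\ge3$, so $d_k\le e(s)+\xi$.
- If $\frac87\le s<2$, then $\rho s\ge2$ and $\alpha\ge\frac12$. Hence $d_k\le e(s)+\frac37e(\rho s)+\xi$.
- If $1\le s<\frac87$, then $\frac74\le\rho s<2$ and $\rho^2s>3$. The previous case gives $d_{k-1}\le\frac1{14}+\xi$. Since $\alpha\ge\frac78$,
$$
d_k\le\frac{(1-\alpha)(23-26\alpha)}{49}+\xi\le10^{-3}+\xi.
$$

We can therefore take
$$
\bar d(s)=\begin{cases}\xi+10^{-3}&\text{if }1\le s<\frac87,\\[2pt] \xi+e(s)+\frac37e(\rho s)&\text{if }s\ge\frac87.\end{cases}
$$
Substituting $\alpha=1/s$ on $[1,2)$ and $\alpha=2/s$ on $[2,3)$ gives
$$
\int_1^2\frac{e(s)}{s^2}\,ds=\int_{1/2}^{3/4}\frac{(1-\alpha)(3-4\alpha)}7\,d\alpha=\frac5{672},
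$$
$$
\int_2^\infty\frac{e(s)}{s^2}\,ds=\frac12\int_{2/3}^{3/4}\frac{(1-\alpha)(3-4\alpha)}7\,d\alpha=\frac{11}{36288}.
$$
The term $\frac37e(\rho s)$ contributes $\frac37\rho=\frac34$ times the second integral. In total,
$$
\int_1^\infty\frac{\bar d(s)}{s^2}\,ds=10^{-4}+\frac{10^{-3}}8+\frac5{672}+\frac74\cdot\frac{11}{36288}<0.0082.\qquad∎
$$

**Lemma 8.** *There is a fixed distribution over finitely many rational shifts such that, for every level $\ell$ and every job weight $w$,*
$$
\mathbb E\sum_{k:\,u_k\le U_\ell}\frac{u_k^2}4\le0.2235\,U_\ell^2,\qquad
\mathbb E\,g_{\kappa(\ell)}(w)\ge0.765\min\{w,U_\ell\}-0.015\,w.
$$

*Proof.* Write $U=U_\ell$, $\tau=\min\{w,U\}$ and $h=\ln\rho=0.559615\ldots$. First let $\ln\beta$ be uniform on $[0,h)$. The scales then have intensity $du/(hu)$ on their range, so
$$
\mathbb E\sum_{k:\,u_k\le U}\frac{u_k^2}4\le\int_0^U\frac u{4h}\,du=\frac{U^2}{8h}\le0.2234\,U^2.\tag{12}
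$$

If $\tau<\rho\sigma$, then $w>10^4\tau$. The claimed lower bound on the gain is then negative, and it holds for every shift. Otherwise, let $u$ be the largest scale that is at most $\tau$. It has density $1/(hu)$ on $(\tau/\rho,\tau]$. Gains do not change at scales above $w$, so Lemma 7 gives $g_{\kappa(\ell)}(w)\ge u(1-\bar d(w/u))$. Substituting $s=w/u$,
$$
\mathbb E\big[u(1-\bar d(w/u))\big]
=\frac{3\tau}{7h}-\frac wh\int_{w/\tau}^{\rho w/\tau}\frac{\bar d(s)}{s^2}\,ds
\ge0.765\,\tau-0.0147\,w.\tag{13}
$$

It remains to make the distribution finite. Round $\beta$ down to a multiple of $1/T$, for an integer $T$. Each rounding cell has probability at most $1/(hT)$. The expectation of a function of $\beta$ therefore changes by at most its total variation divided by $hT$.

As $\beta$ runs over $[1,\rho)$, at most one scale crosses $U$, and at most one crosses $\tau$. The function averaged in (12) thus has total variation $O(U^2)$. Since $\bar d$ has bounded variation, the function averaged in (13) has total variation $O(w)$. The implied constants are absolute. For a sufficiently large absolute constant $T$, the errors are at most $0.0001\,U^2$ and $0.0003\,w$, respectively. ∎

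### 5.4 Comparing with the benchmark

The next lemma collects what we need from the constants. Its first inequality pays for the stages, and its second pays for the variance that remains in each job.

**Lemma 9.** *Let $r=1.2598$, $a\ge0$ and $U=1.21a$. Then:*

- $0.2235\,U^2\le r(r-1)a^2$;
- $0.765\min\{w,U\}-0.015\,w\ge(2-r)w-r(w-a)_+^2/w$ *for all* $w>0$.

*Proof.* The first inequality follows from $0.2235\cdot1.21^2<0.32723<0.32729<r(r-1)$.

For the second, if $w\le U$, the left side is $0.75w$ and the right side is at most $0.7402w$. If $w>U$, then $w>a$, and the claim is equivalent to
$$
0.92565\,a\ge2.5196\,a-0.5046\,w-1.2598\,a^2/w.
$$
Since $0.5046\cdot1.2598>0.797^2$, the AM–GM inequality bounds the right side by $(2.5196-1.594)a=0.9256\,a$. ∎

**Theorem 10.** *Given a rational fractional assignment $x^\circ$, one can deterministically compute in polynomial time an assignment of cost at most $1.2598\,B(x^\circ)$.*

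*Proof.* Apply Lemma 6 with every shift from Lemma 8, and return the cheapest assignment. Its cost is at most the expectation of (9).

Fix a level. Write $L=L_\ell(x^\circ)$, $Q=Q_\ell(x^\circ)$ and $a=L/r$, so that $U_\ell=1.21a$. By Lemmas 8 and 9, the expected integrand of (9) is at most
$$
\begin{aligned}
&L^2+2Q-\sum_{j\in\ell}x^\circ_{ij}\Big((2-r)w_j^2-r(w_j-a)_+^2\Big)+r(r-1)a^2\\
&\qquad=rQ+r\sum_{j\in\ell}x^\circ_{ij}(w_j-a)_+^2+L^2+r(r-1)a^2.
\end{aligned}
$$
Since $L=ra$, we have $L^2+r(r-1)a^2=r(2aL-a^2)$. The expression above is therefore exactly $rB_\ell(x^\circ,a)$. As $0\le a\le L$, integrating over the levels and using (3) proves the theorem. ∎

*Proof of Theorem 1.* Run the local search with $\varepsilon=10^{-5}$. By Theorem 4, it yields a fractional assignment $x^\circ$ and a feasible dual solution of value $D$ with $B(x^\circ)\le1.00008\,D$. Theorem 10 turns $x^\circ$ into an assignment of cost at most
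$$
1.2598\cdot1.00008\,D\le1.26\,D.
$$
By weak duality, $D$ is at most the value of the semidefinite relaxation, which is at most the optimal cost. ∎

## 6 Concluding remarks

Our analysis compares each level separately with the benchmark $B$. An argument of this kind cannot go below the Kawaguchi–Kyan constant $(1+\sqrt2)/2$. Consider a level that contains a fraction $1-1/\sqrt2$ of one job of weight $1+1/\sqrt2$. Suppose it also contains very light jobs of total weight $1/\sqrt2$ that are assigned integrally. In the limit, the benchmark of the level is $1+\sqrt2$. Every rounding that preserves marginals has $\mathbb E[L_\ell^2+Q_\ell]=(3+2\sqrt2)/2$, and the ratio is $(1+\sqrt2)/2$. Whether this ratio can be attained for $R||\sum w_jC_j$ remains open.

The cascade needs a chunk to have the same weight on every machine, and we do not know how to extend it to machine-dependent weights. It would also be interesting to combine it with the online use of vector fitting in [Kas25, BK25].

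## References

[BK25] S. Borst and D. Kashaev. Improved online load balancing in the two-norm. arXiv:2511.03345.

[BSS16] N. Bansal, A. Srinivasan and O. Svensson. Lift-and-round to improve weighted completion time on unrelated machines. STOC 2016.

[CCGMO11] R. Cole, J. R. Correa, V. Gkatzelis, V. Mirrokni and N. Olver. Inner product spaces for MinSum coordination mechanisms. STOC 2011.

[CGV17] I. Caragiannis, V. Gkatzelis and C. Vinci. Coordination mechanisms, cost-sharing, and approximation algorithms for scheduling. WINE 2017.

[FW56] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

[Har24] D. G. Harris. Dependent rounding with strong negative-correlation, and scheduling on unrelated machines to minimize completion time. SODA 2024.

[HLRV26] D. G. Harris, G. Z. Li, N. Raju and R. Valieva. The Dirichlet mechanism for rounding with strong negative correlation, with applications. arXiv:2605.25078.

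[HSW98] H. Hoogeveen, P. Schuurman and G. J. Woeginger. Non-approximability results for scheduling problems with minsum criteria. IPCO 1998.

[IL23] S. Im and S. Li. Improved approximations for unrelated machine scheduling. SODA 2023.

[IS20] S. Im and M. Shadloo. Weighted completion time minimization for unrelated machines via iterative fair contention resolution. SODA 2020.

[Kas25] D. Kashaev. Selfish, local and online scheduling via vector fitting. arXiv preprint, May 2025.

[KK86] T. Kawaguchi and S. Kyan. Worst case bound of an LRF schedule for the mean weighted flow-time problem. *SIAM Journal on Computing*, 1986.

[KS02] S. G. Kolliopoulos and C. Stein. Approximation algorithms for single-source unsplittable flow. *SIAM Journal on Computing*, 2002.

[KST17] C. Kalaitzis, O. Svensson and J. Tarnawski. Unrelated machine scheduling of jobs with uniform Smith ratios. SODA 2017.

[Li25] S. Li. Approximating unrelated machine weighted completion time using iterative rounding and computer assisted proofs. SODA 2025.

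[Rag88] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 1988.

[Sku01] M. Skutella. Convex quadratic and semidefinite programming relaxations in scheduling. *Journal of the ACM*, 2001.

[Sku02] M. Skutella. Approximating the single source unsplittable min-cost flow problem. *Mathematical Programming*, 2002.

[Smi56] W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 1956.

[SS99] J. Sethuraman and M. S. Squillante. Optimal scheduling of multiclass parallel machines. SODA 1999.

[ST93] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 1993.

[TX26] W. Tong and Y. Xu. Cross-shift analysis for unrelated-machine weighted completion time: a $(1.3168+\varepsilon)$-approximation. arXiv:2608.15496.
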